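\documentclass[3p, preprint]{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\Cd}{\mathcal{C}_d}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Monotone Power Control for Head-of-Line
  Deadlines under Fixed Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A transmitter empties a finite buffer of packets over an unreliable
  link, with a limited number of attempts for each packet. It pays for
  power, for backlog, and for dropped packets. For fixed interference
  and no arrivals, with non-decreasing costs and success probability,
  Master and Bambos proved that the smallest optimal power is
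  non-decreasing in the backlog and monotone in the residual deadline,
  in a direction given by the sign of one explicit number. We prove
  the same theorem with no induction, no operator iteration, and no
  appeal to an outside theorem. The proof compares lists of powers for
  a single packet: the best extra attempt at the end of a list changes
  its cost by that number times a probability. This identity also
  tightens the known bounds on the cost of a packet.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A wireless device that streams media cannot spend too long on any one
packet, because the rest of the stream is waiting. A head-of-line (HOL)
deadline addresses this by limiting the number of transmission attempts
for each packet. As these attempts run out, the device may raise its
power to save the packet, or it may lower its power and accept the
loss.

For a channel with fixed interference, Master and Bambos \cite{MB16}
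found a one-line test that decides which response is optimal. They also
showed that a longer queue never calls for less power. These statements
form their main result \cite[Proposition~3]{MB16}, and our purpose is
to give it a simpler proof.

\subsection{Related Work}
The model originates in \cite{MB14}. The proof in \cite{MB16}
introduces recursively defined increments $\delta$, their partial sums
$\sigma$, and an operator $T_b$. A strong induction with a telescoping
sum connects $\delta$ to the Bellman equation. Next, $T_b$ is shown to
preserve order and to generate $\sigma$, and it is iterated once to
compare backlogs and once more to compare deadlines. Finally, a
submodularity check and Topkis's theorem \cite{Topkis} carry these
comparisons over to the policy. The companion paper \cite{MB15} takes
the same route for jobs with decaying value. We know of no later
simplification.

Several ingredients of our argument appear elsewhere. Derman et
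al.\ \cite{DLR} proved that optimal spending does not fall as the
deadline nears in a related sequential allocation model with no holding
cost. Optimizing directly over the list of powers for one packet is
common in work on retransmission protocols. For example, Jabi et
al.\ \cite[Section~V]{Jabi} use an objective of the same form as
(\ref{eq:W}) below, and Makki et al.\ \cite{Makki} order the entries of
an optimal list under an outage constraint. It is also a standard idea
in dynamic programming that a last stage can be absorbed into the
terminal cost, and that comparing the two gives monotonicity in the
horizon (see e.g.\ \cite{Bertsekas}). What we add is the observation
that these ideas can replace all of the recursive analysis in
\cite{MB16}.

\subsection{Contributions}
Theorem~\ref{thm:main} is \cite[Proposition~3]{MB16}, with the same
hypotheses and the same rule for breaking ties. We write the cost of a
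packet as an explicit minimum over lists of powers. Each comparison
between states then becomes a comparison of two minima over the same
finite set, which can be made term by term. For completeness, we also
give short proofs of the two remaining propositions of \cite{MB16}: the
cost bounds, in a tighter form, and the sublinear growth of the relaxed
power under a linear power cost, for any continuous success
probability.

\subsection{Paper Outline}
Section~\ref{sec:model} states the model. Section~\ref{sec:fixed} gives
an example, the proof of the theorem, and the two supplementary
results. Section~\ref{sec:conclusions} concludes.

\section{System Model and Optimal Control\label{sec:model}}
We work with the fixed interference model of \cite[Section~3]{MB16},
and leave the interference level out of the notation.

\subsection{System Dynamics and Costs}
The state $(b,d)$ consists of the backlog $b \in \{0,\dots,B\}$ and the
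number $d \in \{1,\dots,D\}$ of attempts left for the HOL packet. There
are no arrivals, and the process stops when $b=0$. In any other state
the transmitter picks a power $p$ from a finite non-empty set $\Pcal
\subseteq [0,\infty)$ and pays $\Cb(b)+\Cp(p)$. The attempt succeeds
with probability $s(p)$, independently of the past. Success leads to
$(b-1,D)$. Failure leads to $(b,d-1)$ when $d>1$. When $d=1$, failure
drops the packet at an additional cost $\Cd$ and leads to $(b-1,D)$.
All costs are non-negative, and the functions $\Cb$, $\Cp$, and $s$ are
non-decreasing.

\subsection{Optimal Control Formulation}
A policy is a map $\pi:\{1,\dots,B\}\times\{1,\dots,D\}\to\Pcal$. Let
$\Jcal(b,d)$ be the least expected total cost from $(b,d)$ over all
policies, so that $\Jcal(0,D)=0$. For $b\geq1$ we use the shorthand
$\Jcal(b,0)=\Cd+\Jcal(b-1,D)$. As in \cite{MB16}, the optimal policy
$\mu$ is defined as the smallest minimizer in the Bellman equation:
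\begin{equation}
  \mu(b,d)=\min\argmin_{p\in\Pcal}
  \big\{\Cb(b)+\Cp(p)+s(p)\Jcal(b-1,D)+(1-s(p))\Jcal(b,d-1)\big\}.
  \label{eq:mu}
\end{equation}
Its response to the deadline is governed by the number
\begin{equation}
  \theta_b=\Cb(b)+\min_{p\in\Pcal}\{\Cp(p)-s(p)\Cd\},
  \label{eq:theta}
\end{equation}
which is written $T_b(0)$ in \cite{MB16}.

\section{The Fixed Interference Case\label{sec:fixed}}

\subsection{A Numerical Example}
One of the examples in \cite{MB16} has $\Pcal=\{2,4,6\}$,
$s(p)=1-e^{-p/2}$, $\Cb(b)=b$, $\Cp(p)=p$, and $\Cd=10$. A packet with
no attempts left costs $10$. A packet with one attempt left is best
sent at power $4$, and then costs $10+\theta_b\approx b+5.35$. One slot
earlier, this amount takes the place of $10$ as the price of a failure.
For $b=1$ the price is lower than $10$, and $\mu(1,2)=2$. For $b=20$ it
is higher, and $\mu(20,2)=6$. Thus the extra attempt acts like a change
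of $\theta_b$ in the drop cost. We will see that this is true for every
deadline.

\subsection{Theoretical Results\label{ssec:proof}}
We begin by writing down the cost of a single packet.

\begin{definition}
  A \emph{plan} of length $d\geq0$ is a list
  $u=(p_1,\dots,p_d)\in\Pcal^d$. The HOL packet is sent with these
  powers in turn until an attempt succeeds, and is dropped if none
  does. The probability of a drop is $Q(u)=\prod_{k=1}^d(1-s(p_k))$,
  and the expected cost of the plan at backlog $b$ is
  \begin{equation}
    W_b(u)=\sum_{k=1}^d Q(p_1,\dots,p_{k-1})\big(\Cb(b)+\Cp(p_k)\big)
    +Q(u)\,\Cd.
    \label{eq:W}
  \end{equation}
  Let $V(b,d)=\min_{u\in\Pcal^d}W_b(u)$. The empty plan has $Q=1$, so
  $V(b,0)=\Cd$.
\end{definition}

The first identity below is the policy formula of
\cite[Proposition~1]{MB16} in our notation, with a direct proof. The
second is the one suggested by the example.

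\begin{proposition}
  \label{prop:plans}
  For $1\leq b\leq B$ and $1\leq d\leq D$,
  \begin{align}
    \mu(b,d)&=\min\argmin_{p\in\Pcal}\{\Cp(p)-s(p)V(b,d-1)\},
    \label{eq:policy}\\
    V(b,d)&=\min_{u\in\Pcal^{d-1}}\{W_b(u)+\theta_b\,Q(u)\}.
    \label{eq:append}
  \end{align}
\end{proposition}
\begin{proof}
  Started from $(b,d)$, a policy $\pi$ uses the plan
  $(\pi(b,d),\dots,\pi(b,1))$ for the HOL packet. Whatever the
  outcomes, it then uses the plan $(\pi(a,D),\dots,\pi(a,1))$ at each
  backlog $a=b-1,\dots,1$. Its expected cost is the sum of the costs of
  these plans, and the plans can be chosen independently. Hence
  $\Jcal(b,d)=V(b,d)+\Jcal(b-1,D)$. This also holds for $d=0$, by
  definition. Substituting it for $\Jcal(b,d-1)$ in (\ref{eq:mu}) and
  discarding the terms free of $p$ gives (\ref{eq:policy}).

  By (\ref{eq:W}), appending a power $p$ to a plan $u$ gives a plan of
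  cost
  \[
    W_b(u,p)=W_b(u)+Q(u)\big(\Cb(b)+\Cp(p)-s(p)\Cd\big).
  \]
  Since $Q(u)\geq0$, minimizing over $p$ and then over
  $u\in\Pcal^{d-1}$ gives (\ref{eq:append}).
\end{proof}

The main result can now be read off.

\begin{theorem}[{Master and Bambos \cite[Proposition~3]{MB16}}]
  \label{thm:main}
  In the model of Section~\ref{sec:model}, $b\mapsto\mu(b,d)$ is
  non-decreasing for every $d$. For every $b$, the map
  $d\mapsto\mu(b,d)$ is non-decreasing if $\theta_b\geq0$ and
  non-increasing if $\theta_b\leq0$.
\end{theorem}
\begin{proof}
  Each $W_b(u)$ is non-decreasing in $b$, so $V$ is too. Deleting the
  term $\theta_bQ(u)$ from (\ref{eq:append}) leaves $V(b,d-1)$. Hence
  $V(b,d)\geq V(b,d-1)$ if $\theta_b\geq0$, and $V(b,d)\leq V(b,d-1)$
  if $\theta_b\leq0$.

  By (\ref{eq:policy}), it remains to check that the smallest minimizer
  of $\Cp(p)-s(p)x$ over $\Pcal$ is non-decreasing in $x$. Let $p$ be
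  the smallest minimizer at $x$, and let $y\geq x$. Every $p'<p$ in
  $\Pcal$ satisfies
  \[
    \Cp(p)-\Cp(p')<\big(s(p)-s(p')\big)x\leq\big(s(p)-s(p')\big)y,
  \]
  so no such $p'$ is a minimizer at $y$.
\end{proof}

The last display is the usual argument behind monotone comparative
statics \cite{Topkis}, which takes one line in this setting. The proof
of the main result is now complete.

\subsection{Cost Bounds and Sublinear Growth}
The other two results of \cite{MB16} concern the quantity defined by
$\sigma(b,0)=0$ and
\[
  \sigma(b,d)=\sigma(b,d-1)+\Cb(b)
  +\min_{p\in\Pcal}\big\{\Cp(p)-s(p)\big(\Cd+\sigma(b,d-1)\big)\big\}.
\]
Separating the first attempt in (\ref{eq:W}) shows that $V-\Cd$ obeys
this recursion, so $\sigma=V-\Cd$. Let $s_{min}$ and $s_{max}$ be the
least and greatest values of $s$ on $\Pcal$, and take $0^0=1$.

\begin{proposition}
  \label{prop:bounds}
  For $1\leq b\leq B$ and $1\leq d\leq D$, $\sigma(b,d)$ lies in the
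  closed interval with endpoints
  \[
    \theta_b\sum_{k=0}^{d-1}(1-s_{max})^k
    \qquad\text{and}\qquad
    \theta_b\sum_{k=0}^{d-1}(1-s_{min})^k.
  \]
\end{proposition}
\begin{proof}
  For every $u\in\Pcal^k$, the term $\theta_bQ(u)$ lies between
  $\theta_b(1-s_{max})^k$ and $\theta_b(1-s_{min})^k$. By
  (\ref{eq:append}), so does $V(b,k+1)-V(b,k)$. The order of the two
  endpoints is fixed by the sign of $\theta_b$, so we may sum over
  $k=0,\dots,d-1$.
\end{proof}

This implies all three cases of \cite[Proposition~4]{MB16}. The lower
bounds there are the same as ours. The upper bounds there have
$\Cb(b)+\max_{p\in\Pcal}\{\Cp(p)-s(p)\Cd\}$, which is at least
$\theta_b$, in place of $\theta_b$.

Finally, we relax (\ref{eq:policy}) by allowing every power $p\geq0$.

\begin{proposition}
  \label{prop:sublinear}
  Let $s:[0,\infty)\to[0,1]$ be continuous and let $\Cp(p)=Kp$ with
  $K>0$. For $x\geq0$, let $\gamma(x)$ be any minimizer of $Kp-s(p)x$
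  over $p\geq0$. Then $\gamma(x)\leq x/K$, and $\gamma(x)/x\to0$ as
  $x\to\infty$.
\end{proposition}
\begin{proof}
  A minimizer exists because the objective is continuous and tends to
  infinity with $p$. Let $s^*=\sup s$. Comparing $\gamma(x)$ with any
  $p\geq0$ gives
  \[
    K\gamma(x)\leq Kp+(s^*-s(p))\,x.
  \]
  The choice $p=0$ gives the first claim. For each fixed $p$ we also
  get $\limsup_{x\to\infty}K\gamma(x)/x\leq s^*-s(p)$, and the right
  side can be made arbitrarily small.
\end{proof}

With $x=V(b,d-1)=\Cd+\sigma(b,d-1)\geq0$, these two claims are the
sublinearity asserted in \cite[Proposition~5]{MB16}. No condition on
the derivative of $s$ is needed, so concave and sigmoidal success
probabilities are covered together.

\section{Conclusions\label{sec:conclusions}}
With fixed interference and no arrivals, a policy is a collection of
independently chosen plans, one for each packet. A larger backlog makes
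no plan cheaper, and an extra attempt is equivalent to adding
$\theta_b$ to the drop cost. Since the optimal power is non-decreasing
in the price of a failure, these two facts give the monotonicity
theorem of Master and Bambos. As in \cite{MB16}, the theorem makes no
claim about fluctuating interference, where the handling of one packet
can affect the channel state that the next one meets.

\end{document}
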